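# Generalized Sinkhorn Distance-Regularized Distributionally Robust Optimization Is Entropic in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Sinkhorn distance replaces the Kullback–Leibler (KL) penalty of the Sinkhorn distance by an $f$-divergence, in order to enlarge the family of distributionally robust optimization (DRO) models. We ask whether the family is really larger when the data dimension $n$ is high. Consider the squared Euclidean cost, a Lebesgue or data-centered Gaussian reference measure, and any $f$ whose conjugate has a log-concave derivative. Under an explicit scale condition, we prove that the robust objective of every Lipschitz loss equals a KL objective at an effective regularization parameter, up to a constant and an error $O(n^{-1/2})$. This rate is optimal, even against arbitrary KL models. For the $\chi^2$-divergence with Lebesgue reference, the effective parameter tends to $1/(\pi e)$, whatever the nominal parameter. For any isotropic Gaussian reference and any $f$ with a smooth conjugate, the adversary gains only $\widetilde O(n^{-1/2})$, so the problem degenerates to training under a fixed noise kernel.

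**Keywords:** Distributionally Robust Optimization; Sinkhorn Distance; $f$-Divergence; Concentration of Measure; Equivalence of Ensembles.

## 1. Introduction

A model fitted by empirical risk minimization can fail when the test distribution differs from the training distribution. DRO guards against this by letting an adversary change the distribution at a price. The discrepancy that sets the price determines which shifts the model is protected against.

Sinkhorn DRO (Wang et al., 2021; Azizian et al., 2023) charges a transport cost plus a KL penalty. Its dual objective is *entropic*: it is the logarithm of an exponential moment of the loss under a noise kernel. Yang et al. (2025) replace KL by a general $f$-divergence. Their dual has one multiplier for each data point, and they solve it by nested stochastic gradient descent (SGD) when the conjugate $f^*$ is smooth. The stated benefit is modeling flexibility. Yet their ablation finds similar robustness for the KL, $\chi^2$ and smoothed CVaR divergences. This suggests a question.

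> *On high-dimensional data, does the choice of $f$ produce a different robust objective?*

There is reason to expect that it does. The $\chi^2$ penalty gives compactly supported worst-case distributions whose densities are piecewise linear in the loss. The KL penalty gives full support and exponential weights.

In this work, we show that this difference largely disappears as the dimension grows. When the loss rises in some direction, the adversary moves the level sets of its density slightly outward in that direction. In high dimension, a small change of radius multiplies volume by an exponential factor. Exponential weights therefore arise from the geometry of the transport cost, for a broad class of penalties.

### 1.1 Summary of Contributions

- We prove a non-asymptotic reduction of generalized Sinkhorn DRO to entropic DRO (Theorem 1). It covers objective values, worst-case distributions and gradients. The loss may be nonconvex, unbounded and dependent on all coordinates. The constants do not depend on $f$.
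- We prove a matching lower bound. No entropic objective, with any kernel or temperature, approximates the $\chi^2$ objective at a better rate (Theorem 2).
- We compute the limit of the effective regularization parameter for every admissible $f$ (Theorem 3). With Lebesgue reference, $\chi^2$ forgets its nominal parameter, and smoothed CVaR has a phase transition.
- Under the smoothness assumption used for nested SGD, we show that a Gaussian reference makes the adversary's gain vanish as $n\to\infty$ (Theorem 4). For KL it does not vanish.

## 2. Related Work

***Sinkhorn DRO.*** Wang et al. (2021) and Azizian et al. (2023) develop duality for regularized Wasserstein DRO. Yang et al. (2025) treat the $f$-divergence version algorithmically, using a gradient formula of Jin et al. (2021). The closest comparison of divergences is by Wang et al. (2024), who regularize $\infty$-Wasserstein DRO. They derive small-radius expansions in fixed dimension, and in their intermediate regime the limit retains the whole function $f^*$. We know of no earlier high-dimensional comparison of these objectives.

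***Divergence-Regularized Transport.*** Existing asymptotics mostly fix the dimension and send the regularization to zero. Different penalties then have different rates (Eckstein and Nutz, 2022). They also have different local profiles, Gaussian for KL and Barenblatt for power penalties (Cardoso-Perelló et al., 2026). Suguro and Yachimura (2026) obtain entropic transport as a limit of Tsallis-regularized transport by letting the divergence itself tend to KL. Our limit holds with the divergence fixed.

***Equivalence of Ensembles.*** The guiding idea comes from statistical mechanics. A few coordinates of a uniform point on a large sphere are nearly Gaussian (Diaconis and Freedman, 1987). Power-law distributions describe a finite heat bath and become Gibbs distributions as the bath grows (Plastino and Plastino, 1994). Temperature can be read from the volume change along a flow that crosses the energy levels (Rugh, 1997). We make this mechanism quantitative for the DRO objective, uniformly in the divergence, and for losses that are not confined to a small subsystem. Radial concentration of spherically symmetric log-concave laws is also classical (Bobkov, 2003). We prove the version we need.

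## 3. Notations

Data lie in $\mathbf R^n$ with $n\ge2$, and $m=n-1$. The model parameter is $x\in\mathbf R^d$. We write $\|\cdot\|$ for the Euclidean norm, $y=R\omega$ for polar coordinates, $\sigma$ for the uniform law on the unit sphere, and $N$ for a standard normal variable. The 1-Wasserstein distance is
$$\mathrm d_1(\gamma,\mu)=\sup\Big\{\int\psi\,d(\gamma-\mu):\ \psi\text{ is 1-Lipschitz}\Big\}.$$
The letters $c,c_i,C$ and the constants in $O(\cdot)$ are positive and absolute, except in limits with fixed problem parameters. The values of $c$ and $C$ may change between lines.

We use three standard facts (Ledoux, 2001).

- If $F$ is 1-Lipschitz and has mean zero on the sphere of radius $\sqrt m$, then $\sigma(|F(\sqrt m\,\omega)|>t)\le2e^{-ct^2}$.
- Under $\mathcal N(b,s^2I)$, a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2s^2}$.
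- Under the same Gaussian law, $\mathrm{Var}\,F\le s^2\,\mathbb E\|\nabla F\|^2$ for locally Lipschitz $F$.

## 4. Generalized Sinkhorn DRO and Its Effective Parameter

### 4.1 Problem Formulation

Let $\mathbb P$ be the nominal distribution, $\nu$ a reference measure, and $\lambda,\beta>0$. With the squared Euclidean cost, the generalized Sinkhorn distance is
$$W_\beta(\mathbb P,\mathbb Q)=\inf_{\gamma\in\Gamma(\mathbb P,\mathbb Q)}\big\{\mathbb E_\gamma\|\xi-\zeta\|^2+\beta D_f(\gamma\,|\,\mathbb P\otimes\nu)\big\},$$
where $\Gamma(\mathbb P,\mathbb Q)$ is the set of couplings. Yang et al. (2025) write the robust objective $\sup_{\mathbb Q}\{\mathbb E_{\mathbb Q}\ell(x;\xi)-\lambda W_\beta(\mathbb P,\mathbb Q)\}$ in the dual form $\mathbb E_{\zeta\sim\mathbb P}\Psi_\zeta(x)$. We work directly with this dual.

Fix $x$ and $\zeta$, put $y=\xi-\zeta$, and express the loss and the reference measure in the variable $y$. Then $\Psi_\zeta(x)$ equals
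$$\Psi(\ell)=\min_{\eta\in\mathbf R}\Big\{\eta+\lambda\beta\int f^*\Big(\frac{\ell(y)-\lambda\|y\|^2-\eta}{\lambda\beta}\Big)\,d\nu(y)\Big\}.\tag{1}$$

**Assumption 1.** The function $f$ is closed and convex on $[0,\infty)$, with $f(0)=f(1)=0$. Its conjugate $f^*$ is finite and continuously differentiable, and $\varphi=(f^*)'$ satisfies $\sup\varphi>1$.

When $f(0)$ is finite, the condition $f(0)=0$ is a normalization: replace $f(t)$ by $f(t)+f(0)(t-1)$. This translates $\varphi$ and leaves $D_f$ unchanged for a probability reference. It is needed to keep (1) finite for the Lebesgue reference. The function $\varphi$ is nonnegative and nondecreasing, and $f^*(t)=\int_{-\infty}^t\varphi$.

Assumption 1 holds throughout. Each result also uses one of the following two assumptions.

**Assumption 2.** The function $\varphi$ is log-concave. The reference $\nu$ is either $\mathcal N(0,s^2I)$ or Lebesgue measure. In the second case we set $s=\infty$.

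**Assumption 3.** The function $\varphi$ is $M$-Lipschitz, and $\nu=\mathcal N(b,s^2I)$ for some $b\in\mathbf R^n$.

Assumption 2 covers KL, $\chi^2$, smoothed CVaR, and all power divergences $f(t)=t^q-t$ with $q>1$. Its Gaussian case is the data-centered reference used in the experiments of Yang et al. (2025). Assumption 3 is their smoothness condition on $f^*$. Since $b$ is arbitrary, it includes a single Gaussian reference shared by all data points.

**Lemma 1 (Worst-case distribution).** *Let Assumption 2 or 3 hold, and let $\ell,\ell'$ be Lipschitz. The minimizers $\eta_\ell$ in (1) exist and are exactly the values for which*
$$\gamma_\ell=\varphi\Big(\frac{\ell-\lambda\|y\|^2-\eta_\ell}{\lambda\beta}\Big)\,\nu$$
*has mass one. This measure does not depend on the minimizer. Moreover,*
$$\Psi(\ell')\ge\Psi(\ell)+\int(\ell'-\ell)\,d\gamma_\ell,\qquad \Psi(\ell)-\Psi(0)=\int_0^1\!\!\int\ell\,d\gamma_{t\ell}\,dt.\tag{2}$$

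See Appendix A for the proof. We call $\gamma_0$, the worst case for the zero loss, the *noise kernel*. It does not depend on the model.

### 4.2 The Effective Parameter

Under Assumption 2, $\gamma_0=p(\|y\|^2)\,\nu$, where
$$p(t)=\varphi\big(-(\lambda t+\eta_0)/(\lambda\beta)\big)$$
is nonincreasing and log-concave. The radius $R$ has density $\rho(R)\propto R^mp(R^2)e^{-R^2/2s^2}$. Since $\log\rho$ is strictly concave in $R^2$, the mode $R_0>0$ is unique.

**Definition 1 (Effective parameter).** The noise scale $r$, effective parameter $\bar\beta$, temperature $\tau$ and transport share $\theta$ are given by
$$r=\frac{R_0}{\sqrt m},\qquad\frac1{\bar\beta}=\frac1{2r^2}-\frac1{2s^2},\qquad\tau=\lambda\bar\beta,\qquad\theta=1-\frac{r^2}{s^2}=\frac{2r^2}{\bar\beta}.$$

For KL, we have $\gamma_0=\mathcal N(0,r^2I)$ and $\bar\beta=\beta$. In that model, shifting the kernel by $u$ costs the adversary $\lambda\|u\|^2/\theta$, of which $\lambda\|u\|^2$ is transport. This explains the name of $\theta$. For the Lebesgue reference, $\theta=1$ for every $f$.

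**Lemma 2 (Radial law).** *Under Assumption 2, the following hold.*

1. *The number $-1/\bar\beta$ is a supergradient of $\log p$ at $R_0^2$, and $\theta\in[0,1]$. If $t,t'\le R_0^2$, then $p(t')/p(t)$ lies between $1$ and $e^{(t-t')/\bar\beta}$.*
2. *We have $\rho(R)\le\rho(R_0)e^{-(R-R_0)^2/2r^2}$. The variable $|R-R_0|/r$ is stochastically dominated by $|N|$.*
3. *We have $(2\pi)^{-1/2}\le r\rho(R_0)\le e(3+\theta\sqrt m)$.*

See Appendix B for the proof.

## 5. Reduction to Entropic Sinkhorn DRO

### 5.1 Upper and Lower Bounds

When $\theta>0$, define the entropic objective and its worst-case distribution by
$$\mathcal E(\ell)=\tau\log\int e^{\ell/\tau}\,d\gamma_0,\qquad\mu_\ell=e^{(\ell-\mathcal E(\ell))/\tau}\,\gamma_0.$$
This is the KL case of (1), with parameter $\bar\beta$ and reference $e^{\|y\|^2/\bar\beta}\gamma_0$. Our main result is proved in Appendix C.

**Theorem 1 (Entropic reduction).** *There are absolute constants $c_0,C>0$ with the following property. Let Assumption 2 hold with $\theta>0$. Let $\ell$ be $L$-Lipschitz and put $a=Lr/\tau$. If*
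$$(1+a)^3\le c_0\,\theta\sqrt n,\tag{3}$$
*then*
$$\mathrm d_1(\gamma_\ell,\mu_\ell)\le C(1+a)^3\frac{L}{\lambda\sqrt n},\qquad\big|\Psi(\ell)-\Psi(0)-\mathcal E(\ell)\big|\le C(1+a)^3\frac{L^2}{\lambda\sqrt n}.\tag{4}$$

For comparison, the adversary in the Gaussian KL model gains $\theta L^2/(4\lambda)$ on a linear loss of slope $L$. For bounded $a$, the error in (4) is smaller than this gain by a factor of order $\theta\sqrt n$. So the objective can be far from entropic, on the scale of this gain, only when the transport share is $O(n^{-1/2})$.

The reduction carries over to optimization. Let $\mathcal E_\zeta(x)$ denote $\mathcal E$ applied to the loss $y\mapsto\ell(x;\zeta+y)$.

**Corollary 1 (Stationary points).** *Suppose that every $\ell(x;\cdot)$ is $\mathbb P$-integrable and satisfies the hypotheses of Theorem 1. Suppose also that $\ell$ is differentiable in $x$, and that $\nabla_x\ell$ is bounded and $L'$-Lipschitz in $\xi$. Then, for every $x$,*
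$$\big\|\nabla\mathbb E_{\mathbb P}\Psi_\zeta(x)-\nabla\mathbb E_{\mathbb P}\mathcal E_\zeta(x)\big\|\le C(1+a)^3\frac{LL'}{\lambda\sqrt n}.$$

The objective $\mathcal E$ still depends on $f$ through the radial law of $\gamma_0$. This dependence also disappears if the loss uses $o(n)$ directions of the input. Examples are linear classifiers and networks with a narrow first layer.

**Corollary 2 (Gaussian kernel).** *In Theorem 1, suppose that $\ell(y)=\ell(\Pi y)$ for an orthogonal projection $\Pi$ of rank $k\ge1$. Then*
$$\Big|\mathcal E(\ell)-\tau\log\mathbb E_{y\sim\mathcal N(0,r^2I)}\,e^{\ell(y)/\tau}\Big|\le C(1+a)^2Lr\sqrt{k/n}.$$

Up to a constant, the Gaussian expression is ordinary Sinkhorn DRO with the *original* reference $\nu$ and parameter $\bar\beta$. For such losses, the pair $(f,\beta)$ acts through a single number. Both corollaries are proved in Appendix D.

The rate in (4) cannot be improved by choosing a different entropic model (see Appendix E).

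**Theorem 2 (Matching lower bound).** *Let $f(t)=t^2-t$, let $\nu$ be Lebesgue measure, and put $L=2\lambda r$. Let $n$ exceed an absolute constant. For every probability measure $\mu$, every $\tau'>0$ and every $K\in\mathbf R$,*
$$\sup_{\ell\ \text{is }2L\text{-Lipschitz}}\Big|\Psi(\ell)-K-\tau'\log\int e^{\ell/\tau'}d\mu\Big|\ge c\,\frac{L^2}{\lambda\sqrt n}.$$

**Remark 1 (Role of log-concavity).** Theorem 1 fails without a condition on the shape of $\varphi$. Take the Lebesgue reference and $\varphi(t)=K_1e^t+K_2e^{t/2}$. Choose $K_1,K_2$ so that $\gamma_0$ is the equal mixture of $\mathcal N(0,\beta I/2)$ and $\mathcal N(0,\beta I)$. Translation invariance gives $\Psi(ty_1)-\Psi(0)=t^2/(4\lambda)$. The entropic value under this mixture does not depend on $n$, and it is not quadratic in $t$ at any temperature.

### 5.2 Proof Sketch of Theorem 1

The worst-case density is $p(\|y\|^2-\bar\beta v(y))$, where $v$ equals $\ell/\tau$ minus a constant. On each ray, match the radius $R'$ to the radius $R$ defined by
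$$R'^2-\bar\beta v(R'\omega)=R^2.$$
This change of variables removes the loss from the argument of $p$ exactly. The loss reappears in the Jacobian
$$J=(R'/R)^m\,e^{-(R'^2-R^2)/2s^2}\,\frac{dR'}{dR},$$
which does not involve $p$. Near the typical radius $R_0$, Definition 1 gives $J\approx e^v$, while $R'-R$ is only of order $n^{-1/2}$. Thus $\gamma_\ell$ is an exponential tilt of $\gamma_0$, followed by a small radial displacement. We never expand $f^*$, which is why the constants are uniform in $f$.

## 6. The Role of the Reference Measure

### 6.1 Limit of the Effective Parameter

Let $S_{\max}\in(0,\infty]$ and $S_{\min}\in[0,\infty)$ be the supremum and infimum of the slopes of $\log\varphi$ on $\{\varphi>0\}$. We use the conventions $\beta/\infty=0$ and $\beta/0=\infty$.

**Theorem 3 (Limit of $\bar\beta$).** *Let Assumption 2 hold. Fix $f,\beta,s$ and let $n\to\infty$.*

1. *For the Lebesgue reference, $\bar\beta$ tends to the point of $[\beta/S_{\max},\,\beta/S_{\min}]$ nearest to $1/(\pi e)$.*
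2. *For the Gaussian reference, $\bar\beta\to\beta/S_{\min}$. For $\chi^2$, more precisely, $\theta\sim\sqrt{2\log n/n}$ and $\bar\beta\sim s^2\sqrt{2n/\log n}$.*

See Appendix F for the proof. The table lists the three divergences tested by Yang et al. (2025).

| Divergence | $\varphi(t)$, up to translation | $\lim\bar\beta$, Lebesgue | $\lim\bar\beta$, Gaussian |
|---|---|---|---|
| KL | $e^t$ | $\beta$ | $\beta$ |
| $\chi^2$ | $t_+/2$ | $1/(\pi e)$ | $\infty$ |
| smoothed CVaR, $0<\alpha<1$ | $e^t/(1-\alpha+\alpha e^t)$ | $\max\{\beta,\,1/(\pi e)\}$ | $\infty$ |

For the Lebesgue reference and fixed $\lambda,L$, the quantity $a$ stays bounded. Hence (3) holds for all large $n$. In particular, for $\chi^2$ and a fixed Lipschitz function $\ell$ of the first $k$ coordinates,
$$\Psi(\ell)-\Psi(0)\ \longrightarrow\ \frac{\lambda}{\pi e}\,\log\mathbb E_{y\sim\mathcal N(0,I_k/(2\pi e))}\exp\Big(\frac{\pi e\,\ell(y)}\lambda\Big)\qquad\text{for every }\beta>0.$$
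The constant comes from the Euclidean ball of volume one, whose squared radius is asymptotic to $n/(2\pi e)$. The amount of smoothing is therefore set by the unit of length and not by $\beta$.

### 6.2 Collapse under a Gaussian Reference

An infinite temperature means that the adversary stops responding to the loss. The next theorem shows that this occurs for every smooth conjugate. It requires neither log-concavity nor a centered reference (see Appendix G).

**Theorem 4 (Collapse to a fixed noise kernel).** *Let Assumption 3 hold, and put*
$$D=(s^2n+\|b\|^2)^{1/2},\qquad H=2+\log(1+MsD/\beta).$$
*If $H\le n/200$ and $\ell$ is $L$-Lipschitz with $L\le\lambda D/2$, then*
$$\mathrm d_1(\gamma_\ell,\gamma_0)\le\frac{CH^{3/2}L}{\lambda\sqrt n},\qquad0\le\Psi(\ell)-\Psi(0)-\int\ell\,d\gamma_0\le\frac{CH^{3/2}L^2}{\lambda\sqrt n}.$$

**Remark 2 (Tightness).** Take $\chi^2$, $b=0$ and $\ell=Ly_1$, with all parameters fixed. Theorem 3 gives $a\to0$ and $\theta\sqrt n\to\infty$. Under $\gamma_0$, the variable $y_1/r$ is symmetric and sub-Gaussian, with variance tending to one. Hence $\mathcal E(\ell)\sim\tau a^2/2$, and Theorem 1 gives
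$$\Psi(\ell)-\Psi(0)\sim\frac{L^2}{4\lambda}\sqrt{\frac{2\log n}n}.$$
So Theorem 4 is tight up to a logarithmic factor. For KL, the same gain is $\frac{L^2}{4\lambda}\cdot\frac{2s^2}{\beta+2s^2}$ in every dimension.

**Remark 3 (Consequence for nested SGD).** In the setting of Theorem 4, a gain of order $L^2/\lambda$ requires $H\ge cn^{1/3}$. Thus $MsD/\beta$ must be of order at least $\exp(cn^{1/3})$. The complexity bound of Yang et al. (2025) grows with $M/\beta$. When the problem parameters are polynomial in $n$, the objective covered by that bound is asymptotically a plain expected loss under the kernel $\gamma_0$.

## 7. Conclusion

For a broad class of divergences, high-dimensional generalized Sinkhorn DRO is entropic DRO at an effective parameter, with optimal error of order $n^{-1/2}$. This parameter can be very different from the nominal one. With a Gaussian reference and a smooth conjugate, the adversary's gain vanishes.

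The results concern the squared Euclidean cost and isotropic references. Theorem 1 does not cover off-center Gaussian references, or losses steep enough to violate (3). We have not optimized the constants and make no numerical claim about particular data sets.

# Appendix

## A. Proof of Lemma 1

Under Assumption 2, a supporting line of $\log\varphi$ with positive slope bounds both $\varphi$ and $f^*$ by $K_1e^{K_2t}$, for some $K_1,K_2>0$. Under Assumption 3, both functions grow at most polynomially. In either case the integrals converge, also with polynomial weights, and we may differentiate in $\eta$.

The derivative of the convex objective in (1) is one minus the mass of the displayed measure. This mass is continuous and nonincreasing in $\eta$. It tends to zero as $\eta\to\infty$, and it exceeds one for sufficiently negative $\eta$. This proves the claim about minimizers. Two minimizers give pointwise ordered densities of equal mass, so they give the same measure.

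Apply the tangent inequality for $f^*$ at the argument defining $\gamma_\ell$. For every $\eta$, the objective (1) for $\ell'$ is then at least
$$\Psi(\ell)+(\eta-\eta_\ell)+\int(\ell'-\ell-\eta+\eta_\ell)\,d\gamma_\ell=\Psi(\ell)+\int(\ell'-\ell)\,d\gamma_\ell.$$
This is the first part of (2). It shows that $t\mapsto\Psi(t\ell)$ is convex with subgradient $\int\ell\,d\gamma_{t\ell}$, which gives the second part. ∎

## B. Proof of Lemma 2

*Part 1.* The concave function $\frac m2\log t+\log p(t)-t/(2s^2)$ is maximized at $t=R_0^2$. Therefore
$$-\frac m{2R_0^2}+\frac1{2s^2}=-\frac1{\bar\beta}$$
is a supergradient of $\log p$ there. Since $p$ is nonincreasing, $1/\bar\beta\ge0$, and so $\theta\in[0,1]$. On $(-\infty,R_0^2]$, the function $p$ is positive and the slopes of $\log p$ lie in $[-1/\bar\beta,0]$. This gives the ratio bound.

*Part 2.* Since $R_0^2=mr^2$,
$$\rho(R)\,e^{(R-R_0)^2/2r^2}\ \propto\ \big(Re^{-R/R_0}\big)^m\cdot p(R^2)e^{R^2/\bar\beta}.$$
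Both factors are nondecreasing before $R_0$ and nonincreasing after it. For the second factor, this follows from Part 1. The pointwise bound follows. It also follows that the density of $|R-R_0|/r$, divided by the density of $|N|$, is nonincreasing. This implies stochastic domination.

*Part 3.* Integrating the bound in Part 2 gives the lower bound. For the upper bound, consider $m\log R-R^2/(2s^2)$. Its derivative at $R_0$ is $\theta\sqrt m/r$. On $[R_0-r/2,R_0]$, its second derivative has absolute value at most $5/r^2$. So its derivative on that interval is at most $(3+\theta\sqrt m)/r$. As $p$ is nonincreasing, $\rho\ge\rho(R_0)/e$ on an interval of length $r/(3+\theta\sqrt m)$. The bound follows because $\rho$ has mass one. ∎

## C. Proof of Theorem 1

We may assume $L>0$. Measure lengths in units of $r$, absorbing any constant factor of $\nu$ into $p$. This preserves $a,\theta,\tau$ and Lemma 2. Now $r=1$, $R_0=\sqrt m$ and $\bar\beta=2/\theta$. Put
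$$A=1+a,\qquad\kappa=\frac a{\theta R_0}=\frac L{2\lambda R_0}.$$
By these definitions and (3),
$$\bar\beta a=2\kappa R_0,\qquad a\le\kappa R_0,\qquad A\le2c_0R_0,\qquad\kappa A^2\le2c_0\min\{a,1\}.\tag{5}$$
The constants $C$ below do not depend on $c_0$, once $c_0$ is sufficiently small.

**Step 1: Moment bounds.** Fix a 1-Lipschitz test function $\psi$. Adding a constant to $\ell$ changes neither $\gamma_\ell$ nor $\mu_\ell$. So we may assume that $\ell$ and $\psi$ have mean zero on the sphere of radius $R_0$. Define
$$Y(R\omega)=|R-R_0|+|\ell(R_0\omega)|/L+|\psi(R_0\omega)|,\qquad X=A+Y.$$
Then $|\ell|/\tau\le aY$ and $|\psi|\le Y$. Also $X\le C(R+R_0)$ everywhere.

By Lemma 2 and concentration on the sphere, $\mathbb E_{\gamma_0}e^{c_1Y^2}\le C$. Hence $\log\mathbb E_{\gamma_0}e^{tY}\le Ct(1+t)$ for $t\ge0$. Writing $\Lambda=\mathcal E(\ell)/\tau$, we obtain
$$|\Lambda|\le CaA,\qquad\mathbb E_{\gamma_0}(d\mu_\ell/d\gamma_0)^2\le e^{CA^2}.$$
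The Cauchy–Schwarz inequality gives $\mathbb E_{\mu_\ell}e^{c_1Y^2/2}\le e^{CA^2}$. Jensen's inequality with exponent $A^{-2}$ then gives
$$\mathbb E_{\mu_\ell}\exp(c_2X^2/A^2)\le C.\tag{6}$$

For $|h|\le\min\{a,1\}$, define
$$v=\ell/\tau-\Lambda-h,\qquad\gamma^v=p\big(\|y\|^2-\bar\beta v(y)\big)\,\nu.$$
This is the measure of Lemma 1 with $\eta_0+\tau(\Lambda+h)$ in place of $\eta_\ell$. Thus $\gamma^v=\gamma_\ell$ whenever its mass is one. The function $v$ is $a$-Lipschitz and satisfies $|v|\le CaX$. Moreover, $e^v\gamma_0=e^{-h}\mu_\ell$.

Steps 2 and 3 prove that, for $(\chi,j)=(1,0)$ and for $(\chi,j)=(\psi,1)$,
$$\Big|\int\chi\,d\gamma^v-\int\chi e^v\,d\gamma_0\Big|\le C\kappa A^{2+j}.\tag{7}$$

**Step 2: Change of variables away from the origin.** Fix $\omega$. For $R'\ge R_0/2$, put $G(R')=R'^2-\bar\beta v(R'\omega)$. By (5),
$$|G(R')-R'^2|\le C\kappa R'^2,\qquad|G'(R')-2R'|\le4\kappa R'\quad\text{a.e.}$$
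Hence $R=\sqrt{G(R')}$ defines an increasing bi-Lipschitz bijection from $[R_0/2,\infty)$ onto some interval $[R_*(\omega),\infty)$. It satisfies
$$R'/R=1+O(\kappa),\qquad dR'/dR=1+O(\kappa),\qquad|R_*-R_0/2|\le C\kappa R_0.$$
In particular, $R_*\in[R_0/3,2R_0/3]$. Polar coordinates give the exact identity
$$\int_{\|y\|\ge R_0/2}\chi\,d\gamma^v=\int_{R\ge R_*(\omega)}\chi(R'\omega)\,J\,d\gamma_0(R\omega),\tag{8}$$
where $J=(R'/R)^me^{-(R'^2-R^2)/2s^2}\,dR'/dR$.

Write $\tilde v=v(R'\omega)$, and evaluate $v$ and $X$ at $R\omega$. Since $R'^2-R^2=\bar\beta\tilde v$,
$$|R'-R|\le4\kappa|\tilde v|/a,\qquad|\tilde v-v|\le a|R'-R|\le4\kappa|\tilde v|.$$
Thus $|\tilde v|\le2|v|\le CaX$. Using $a\le X$, we get
$$|R'-R|\le C\kappa X,\qquad|\tilde v-v|\le C\kappa X^2,\qquad|\bar\beta\tilde v|\le C\kappa R_0X.\tag{9}$$

Since $\bar\beta\tilde v/R^2=O(\kappa)$, we may expand the logarithm:
$$\begin{aligned}\log J&=\frac m2\log\Big(1+\frac{\bar\beta\tilde v}{R^2}\Big)-\frac{\bar\beta\tilde v}{2s^2}+O(\kappa)\\&=\bar\beta\tilde v\Big(\frac m{2R^2}-\frac1{2s^2}\Big)+O(\kappa+\kappa^2X^2).\end{aligned}$$
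For $R\ge R_0/3$, the last bracket equals
$$\frac1{\bar\beta}+\frac{R_0^2-R^2}{2R^2}=\frac1{\bar\beta}+O(X/R_0).$$
By (9), it follows that $\log J=v+O(\kappa X^2)$. Consequently,
$$\big|\chi(R'\omega)J-\chi(R\omega)e^v\big|\le C\kappa X^{2+j}e^{C\kappa X^2}e^v.$$
By (6) and the smallness of $\kappa A^2$, the $\gamma_0$-integral of the right side is at most $C\kappa A^{2+j}$.

**Step 3: The remaining regions.** On $\{R\le2R_0/3\}$, we have $|\chi|\le CR_0$ and $|v|\le CaR_0$.

First we replace the domain $\{R\ge R_*\}$ by $\{R\ge R_0/2\}$ in the integral of $\chi e^v\,d\gamma_0$. The strip between the two boundaries has radial width at most $C\kappa R_0$. On it, Lemma 2 gives $\rho\le CR_0e^{-R_0^2/18}$.

Next consider $R<R_0/2$. Both $R^2$ and $R^2-\bar\beta v$ are at most $R_0^2$. By Lemma 2(1), the ratio $d\gamma^v/d\gamma_0$ lies between $1$ and $e^v$. Hence
$$|d\gamma^v/d\gamma_0-e^v|\le|e^v-1|\le CaR_0e^{CaR_0}.$$
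This region has $\gamma_0$-mass at most $e^{-R_0^2/8}$.

Since $a\le\kappa R_0$, each of the two errors is at most $C\kappa R_0^3\exp(CaR_0-R_0^2/18)$. Since $a\le2c_0R_0$, this is at most $C\kappa$. Together with (8) and Step 2, this proves (7).

**Step 4: Normalization.** By (7), the mass of $\gamma^v$ is $e^{-h}+O(\kappa A^2)$. It is continuous in $h$. So it equals one for some $h$ with $|h|\le C\kappa A^2$, and (5) shows that this range of $h$ is allowed. For that $h$, (7) and (6) give
$$\Big|\int\psi\,d(\gamma_\ell-\mu_\ell)\Big|\le C\kappa A^3+|e^{-h}-1|\,\mathbb E_{\mu_\ell}X\le C\kappa A^3.$$
In the original units the bound is $Cr\kappa A^3$, and $r\kappa=L/(2\lambda\sqrt m)$. This proves the first part of (4).

Finally, $\frac d{dt}\mathcal E(t\ell)=\int\ell\,d\mu_{t\ell}$. By (2),
$$\Psi(\ell)-\Psi(0)-\mathcal E(\ell)=\int_0^1\!\!\int\ell\,d(\gamma_{t\ell}-\mu_{t\ell})\,dt.$$
Every $t\ell$ with $t\in[0,1]$ is $L$-Lipschitz, so the first part of (4) gives the second. ∎

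## D. Proofs of Corollaries 1 and 2

**Corollary 1.** As $x'\to x$, the loss $\ell'=\ell(x';\cdot)$ converges uniformly to $\ell=\ell(x;\cdot)$. With $\eta$ held at $\eta_\ell$, the corresponding densities converge in $L^1(\nu)$ by dominated convergence. Adjusting $\eta$ moves a density monotonically, so it changes the density in $L^1$ by exactly the mass defect. This is the monotonicity observation behind the gradient error bound of Yang et al. (2025). Hence $\gamma_{\ell'}\to\gamma_\ell$ in total variation.

By (2), $\Psi(\ell')-\Psi(\ell)$ lies between $\int(\ell'-\ell)\,d\gamma_\ell$ and $\int(\ell'-\ell)\,d\gamma_{\ell'}$. These two integrals differ by $o(\|x'-x\|)$. Therefore $\nabla\Psi_\zeta(x)=\int\nabla_x\ell\,d\gamma_\ell$. Direct differentiation gives $\nabla\mathcal E_\zeta(x)=\int\nabla_x\ell\,d\mu_\ell$. Apply (4) to $\langle u,\nabla_x\ell\rangle$ for unit vectors $u$, and average over $\zeta$. Bounded gradients justify differentiating under $\mathbb E_{\mathbb P}$. ∎

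**Corollary 2.** Use the units of Appendix C. Let $\varpi$ be either $\gamma_0$ or $\mathcal N(0,I)$. Both laws are rotation invariant and have radial mode $R_0$. Both satisfy Lemma 2(2), because the Gaussian is the noise kernel of a KL model.

Put $t(\omega)=a\|\Pi\omega\|\le a$. Then $|\ell(R\omega)-\ell(R_0\omega)|/\tau\le t|R-R_0|$. Moreover,
$$\mathbb Ee^{-t|N|}\ge e^{-t},\qquad\mathbb Ee^{t|N|}\le e^{t+t^2/2}\le e^{At}.$$
Let $\tilde\sigma$ be the probability measure proportional to $e^{\ell(R_0\omega)/\tau}\sigma$. Integrating over $R$ first, and using Jensen's inequality for the lower bound, we get
$$\Big|\log\int e^{\ell/\tau}d\varpi-\log\int e^{\ell(R_0\omega)/\tau}d\sigma\Big|\le\log\mathbb E_{\tilde\sigma}\,e^{At(\omega)}.$$

Define $X$ as in Step 1, with $R=R_0$ and with $\psi$ the centered version of $\|\Pi y\|$. The mean of $\|\Pi y\|$ on this sphere is at most $\sqrt k$, so $t\le a(\sqrt k+X)/R_0$. The proof of (6) applies to $\tilde\sigma$. Since $aA^2/R_0\le1$, the right side above is at most
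$$aA\sqrt k/R_0+CaA^2/R_0\le CaA^2\sqrt{k/n}.$$
Compare the two choices of $\varpi$, multiply by $\tau$, and use $\tau a=Lr$. ∎

## E. Proof of Theorem 2

Use units with $r=1$, so that $\tau=2\lambda=L$. Write $\mathcal E'(\ell)=K+\tau'\log\int e^{\ell/\tau'}d\mu$, and let $\delta$ be the supremum in the theorem. We must show $\delta\ge cL/\sqrt n$, and we may assume $\delta\le L/8$.

**Step 1: The temperature $\tau'$ is not small.** Completing the square in (1) gives $\Psi(\pm Ly_1)=\Psi(0)+L/2$. It also shows that $\gamma_{Ly_1}$ is $\gamma_0$ shifted by the unit vector $e_1$. By Theorem 1 and Corollary 2,
$$\Psi(L|y_1|)=\Psi(0)+L\log\mathbb Ee^{|N|}+O(L/\sqrt n).$$
Here $\log\mathbb Ee^{|N|}=\frac12+\log(2\Pr(N\le1))>1$. So $\Psi(L|y_1|)\ge\Psi(Ly_1)+L/2$ for large $n$. On the other hand,
$$\mathcal E'(L|y_1|)\le\max_\pm\mathcal E'(\pm Ly_1)+\tau'\log2.$$
Hence $\tau'\log2\ge L/2-2\delta$, which gives $\tau'\ge L/4$.

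**Step 2: A perturbation outside the support.** The density of $\gamma_0$ is proportional to $(R_1^2-\|y\|^2)_+$. Its radial mode satisfies $R_0^2=mR_1^2/(m+2)$, so $R_1^2=n+1$. Define the 1-Lipschitz function
$$\psi(y)=\min\{(\|y\|-R_1)_+,\ (7-y_1)_+\}.$$
It vanishes on the ball of radius $R_1$. Outside that ball, $L\psi\le\lambda(\|y\|^2-R_1^2)$. Thus, at $\eta=\eta_0$, adding $L\psi$ to the zero loss changes neither the integrand of (1) nor the density. Therefore
$$\Psi(L\psi)=\Psi(0).\tag{10}$$

Under $\gamma_0$, the ratio $\|y\|^2/R_1^2$ has the $\mathrm{Beta}(n/2,2)$ law. Hence $\mathbb E(R_1^2-\|y\|^2)\le4$, and $\|y\|^2\ge R_1^2-8$ with probability at least $1/2$. Conditionally on any such radius, $y_1$ converges in law to $N$, uniformly over these radii. So for large $n$, the event
$$\{\|y\|^2\ge R_1^2-8,\ \ 4\le y_1\le5\}$$
has probability at least $c$. On this event, $\|y+e_1\|^2\ge R_1^2+1$, and so $\psi(y+e_1)\ge c/\sqrt n$. By (2),
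$$\Psi(Ly_1+L\psi)-\Psi(Ly_1)\ge cL/\sqrt n.\tag{11}$$

**Step 3: No entropic objective matches both (10) and (11).** Put $Z(\ell)=e^{\mathcal E'(\ell)/\tau'}$. Since $\psi\ge0$ vanishes for $y_1\ge7$,
$$Z(Ly_1+L\psi)-Z(Ly_1)\le e^{7L/\tau'}\big(Z(L\psi)-Z(0)\big).$$
We have $Z(Ly_1)\ge Z(0)$, because $L/2\ge2\delta$. By (10), $Z(L\psi)\le e^{2\delta/\tau'}Z(0)$. Using $\log u\le u-1$ and $\tau'\ge L/4\ge2\delta$, we obtain
$$\mathcal E'(Ly_1+L\psi)-\mathcal E'(Ly_1)\le\tau'e^{28}\big(e^{2\delta/\tau'}-1\big)\le C\delta.$$
With (11), this gives $cL/\sqrt n\le(C+2)\delta$. ∎

## F. Proof of Theorem 3

Let $z_n=-(\lambda R_0^2+\eta_0)/(\lambda\beta)$, so that $p(R_0^2)=\varphi(z_n)$. By Lemma 2(1), $\beta/\bar\beta$ is a supergradient of $\log\varphi$ at $z_n$. Thus $\bar\beta\in[\beta/S_{\max},\beta/S_{\min}]$. By concavity, along any subsequence,
$$\varphi(z_n)\to0\ \Rightarrow\ \bar\beta\to\beta/S_{\max},\qquad\varphi(z_n)\to\infty\ \Rightarrow\ \bar\beta\to\beta/S_{\min}.\tag{12}$$

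**Lebesgue reference.** Let $V_n$ be the volume of the unit ball. Then $R_0\rho(R_0)=nV_nR_0^n\varphi(z_n)$. By Lemma 2(3), the left side lies between $c\sqrt n$ and $Cn$. Since $V_n^{2/n}\sim2\pi e/n$ and $R_0^2=m\bar\beta/2$,
$$\pi e\,\bar\beta\;\varphi(z_n)^{2/n}\to1.$$
Let $\beta_\infty\in[0,\infty]$ be a subsequential limit of $\bar\beta$.

- If $\beta_\infty>1/(\pi e)$, then $\varphi(z_n)\to0$. By (12), $\beta_\infty$ is the left endpoint of the interval.
- If $\beta_\infty<1/(\pi e)$, then $\varphi(z_n)\to\infty$, and $\beta_\infty$ is the right endpoint.
- Otherwise $\beta_\infty=1/(\pi e)$ lies in the interval.

In each case, $\beta_\infty$ is the point of the interval nearest to $1/(\pi e)$.

**Gaussian reference.** By Stirling's formula, the radial density of $\nu$ at its mode $s\sqrt m$ is of order $1/s$. Compare it with its value at $R_0=s\sqrt{m(1-\theta)}$. This gives
$$\log\varphi(z_n)=mI(\theta)+\log\big(r\rho(R_0)\big)-\tfrac12\log(1-\theta)+O(1),\tag{13}$$
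where $I(\theta)=-\frac12(\theta+\log(1-\theta))\ge\theta^2/4$.

If $\bar\beta$ is bounded along a subsequence, then $\theta=2s^2/(\bar\beta+2s^2)$ is bounded away from zero along it. Then $\varphi(z_n)\to\infty$ by (13), and (12) applies. If $\bar\beta\to\infty$ along a subsequence, then $\beta/S_{\min}=\infty$. In both cases the limit is $\beta/S_{\min}$.

For $\chi^2$, we have $\varphi(z)=(z+1)_+/2$ and $S_{\min}=0$, so $\theta\to0$. The slope of $\log\varphi$ is $1/(2\varphi)$. Hence
$$\varphi(z_n)=\frac{\bar\beta}{2\beta}=\frac{s^2(1-\theta)}{\beta\theta}.$$
Put $u=\theta\sqrt m$. Equation (13) becomes
$$(1+o(1))\frac{u^2}4+\log u+\log\big(r\rho(R_0)\big)=\frac12\log n+O(1).$$
By Lemma 2(3), the third term lies between $-C$ and $1+\log(3+u)$. Therefore $u\to\infty$ and $u^2\sim2\log n$. Finally, $\bar\beta\sim2s^2/\theta$. ∎

## G. Proof of Theorem 4

In this appendix, expectations and $L^q$ norms refer to $\nu$. Let $z_0(y)$ and $z_1(y)$ be the arguments of $\varphi$ that define $\gamma_0$ and $\gamma_\ell$. Fix a Borel version of $\varphi'$ with values in $[0,M]$. For $t\in[0,1]$, put
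$$z_t=(1-t)z_0+tz_1,\qquad w_t=\varphi(z_t),\qquad q_t=\varphi'(z_t)/(\lambda\beta).$$

**Step 1: Bounds on the densities.** For $j=0,1$, we have $\mathbb Ew_j=1$. The Gaussian Poincaré inequality gives
$$\|w_j\|_{L^2}\le1+\frac{Ms(L+2\lambda D)}{\lambda\beta}\le e^H.$$
Interpolating between $L^1$ and $L^2$ gives $\|w_j\|_{L^{H/(H-1)}}\le e^2$. Since $\varphi$ is monotone, $w_t\le w_0+w_1$. By Hölder's inequality, every function $U$ satisfies
$$\mathbb E[w_t|U|]\le C\|U\|_{L^H}.\tag{14}$$

**Step 2: Integration by parts.** The chain rule for Lipschitz functions gives, almost everywhere,
$$-y\cdot\nabla w_t=q_t\,\big(2\lambda\|y\|^2-t\,y\cdot\nabla\ell\big).$$
Because $L\le\lambda D/2$, the bracket is at least $\lambda D^2/4$ when $\|y\|\ge D/2$, and at least $-\lambda D^2/4$ otherwise. Therefore
$$q_t\le-\frac4{\lambda D^2}\,y\cdot\nabla w_t+\frac{2M}{\lambda\beta}\,\mathbf 1\{\|y\|<D/2\}.\tag{15}$$

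Let $\psi$ be 1-Lipschitz with $\mathbb E\psi=0$. Write $y=b+sg$, with $g$ a standard Gaussian vector. Integration by parts gives $\mathbb E[-\psi^2\,y\cdot\nabla w_t]=\mathbb E[w_tU]$, where
$$U=\psi^2\big(n-\|g\|^2-b\cdot g/s\big)+2\psi\;y\cdot\nabla\psi.$$
Since $H\le n$, Gaussian concentration gives
$$\|\psi\|_{L^{4H}}\le Cs\sqrt H,\qquad\big\|n-\|g\|^2-b\cdot g/s\big\|_{L^{2H}}\le\frac{CD\sqrt H}s,\qquad\big\|\,\|y\|\,\big\|_{L^{2H}}\le CD.$$
Thus $\|U\|_{L^H}\le CsDH^{3/2}$.

For the last term of (15), the Poincaré inequality gives $\mathbb E\|y\|\ge(D^2-s^2)^{1/2}\ge D/\sqrt2$. Hence $\nu(\|y\|<D/2)\le2e^{-n/50}$. By Cauchy–Schwarz,
$$\mathbb E\big[\psi^2\,\mathbf 1\{\|y\|<D/2\}\big]\le Cs^2e^{-n/100}.$$
Also $Ms^2/\beta\le e^H\le e^{n/200}$. Combining these bounds with (14), (15) and $D\ge s\sqrt n$, we obtain
$$\mathbb E[q_t\psi^2]\le B:=\frac{CH^{3/2}}{\lambda\sqrt n}.\tag{16}$$

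**Step 3: Conclusion.** Put $q=\int_0^1q_t\,dt$ and $h=\eta_\ell-\eta_0$. Then $w_1-w_0=q(\ell-h)$, and so $\mathbb E[q(\ell-h)]=0$. Thus $h$ minimizes $u\mapsto\mathbb E[q(\ell-u)^2]$. By (16),
$$\mathbb E[q(\ell-h)^2]\le\mathbb E[q(\ell-\mathbb E\ell)^2]\le L^2B.$$
The Cauchy–Schwarz inequality now gives
$$\big|\mathbb E[\psi(w_1-w_0)]\big|\le\big(\mathbb E[q\psi^2]\;\mathbb E[q(\ell-h)^2]\big)^{1/2}\le LB.$$
Hence $\mathrm d_1(\gamma_\ell,\gamma_0)\le LB$. Applying the first inequality of (2) in both directions yields
$$0\le\Psi(\ell)-\Psi(0)-\int\ell\,d\gamma_0\le\int\ell\,d(\gamma_\ell-\gamma_0)\le L^2B.\qquad∎$$
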